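# Regularized multi-variate Rényi divergences: absence of closed forms and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two quantum states, the regularized measured Rényi divergences are given by sandwiched Rényi divergences, and the maximal ones of order in $(0,1)$ by traces of Kubo–Ando means. Mosonyi, Bunth and Vrana asked for corresponding formulas for more than two states. We show that the regularized quantities have none. For every admissible weight vector with at least three non-zero entries, the regularized measured divergence of possibly singular states is not definable in any o-minimal expansion of the real exponential field, already in dimension five. For positive weights, the same holds for the regularized maximal divergence of invertible two-qubit states. This excludes every finite expression built from matrix powers, logarithms and finite-dimensional optimizations.

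We then simulate a counter machine with tensor powers of fixed matrices. It follows that it is undecidable whether the regularized measured divergence takes a prescribed value. This holds for any fixed rational weights with at least four non-zero entries in the signed case, and at least six in the positive case. It is also undecidable whether the Stein exponent of a pure state against two i.i.d. alternatives equals the smaller of the two relative entropies. The undecidability results concern exact values, for states with algebraic entries in a fixed dimension.

## I. Introduction

The large-sample behaviour of a finite family $w=(w_x)_x$ of probability distributions is governed by the multi-variate Rényi quantities

$$Q_P(w):=\sum_i\prod_x w_x(i)^{P(x)},\qquad \sum_xP(x)=1. \tag{1}$$

Here either all weights are positive, or exactly one is. For families with common support, these quantities determine asymptotic catalytic convertibility [2].

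For quantum states there are two canonical extensions. The *measured* one optimizes (1) over measurements, and the *maximal* one optimizes it over classical families from which the states can be prepared. Their regularizations give the smallest and the largest weakly additive monotone quantum Rényi divergences [1]. For two states, both are known explicitly. The regularized measured divergence is given by the sandwiched Rényi divergence, with the arguments exchanged for orders below $1/2$ [3–5]. The regularized maximal divergence was found by Matsumoto [6] for orders up to $2$, and by Rubboli [7] above $2$.

Mosonyi, Bunth and Vrana [1] developed the multi-variate theory and left three problems open, among others.

1. Are their barycentric Rényi divergences additive?
2. Does the regularized measured divergence, their candidate for a multi-variate sandwiched Rényi divergence, have a closed form?
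3. Does the maximal divergence have an explicit formula, for instance through the trace of the Karcher mean?

The first was recently settled by Mosonyi [8]. Additive monotone divergences have been described abstractly by Haapasalo [9]. Roy [10] characterized the additive Rényi divergences of faithful pairs, as well as the tensor multiplicative matrix means, through limits of complex interpolation constructions. These descriptions involve infinitely many parameters, and leave open whether the extremal divergences have finite formulas.

A related problem arises when one state is tested against several i.i.d. alternatives. The Stein exponent can then be smaller than every pairwise relative entropy [11, 12]. Single-copy bounds based on geometric means were developed in [12, 13].

We answer the second question for all weights: the regularized measured divergence has a closed form if and only if only two weights are non-zero. For positive weights, the same is true of the regularized maximal divergence, which rules out the Karcher mean in the third question (Theorem IV.2 and Corollary IV.3).

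We then prove a stronger obstruction (Theorem V.4). No algorithm decides whether the regularized measured divergence has a prescribed value, for any fixed rational weight vector with at least four entries in the signed case, or six in the positive case. Nor can an algorithm decide whether the Stein exponent against two alternatives equals the worst pairwise exponent.

For undecidability elsewhere in quantum information theory, see [14, 15]. The idea of excluding finite-letter formulas by logical arguments appears in [16] for classical channels with memory. In the problems considered here, the states are i.i.d. and the measurements are unrestricted.

Our proofs regard a vector in $\mathcal H^{\otimes n}$ as a polynomial, and a positive definite operator as an ellipsoid on which the polynomial is bounded. A passage from tensor inequalities to complex analysis is also used in [10]. We use the fact that smallness of polynomials propagates along a flow determined by two ellipsoids, and we show that two such flows can carry out any computation. The main step is the converse, that smallness does not spread to the non-halting configurations.

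Section II collects the tools we need. Section III reduces the divergences to two properties of a vector, which we call tightness and domination. Section IV treats closed forms, and Section V treats undecidability. Two auxiliary proofs are given in the Appendices.

## II. Preliminaries

Hilbert spaces are finite-dimensional, and inner products are linear in the second variable. We write $|z|$ for the norm, $z^n:=z^{\otimes n}$, and $W^{\otimes n}:=(W_x^{\otimes n})_x$. The letters $C,c$ denote positive constants that may change from line to line.

For a positive definite operator $A$ on $\mathcal H$, and for $z\in\mathcal H$ and $\Psi\in\mathcal H^{\otimes n}$, let

$$h_A(z):=\log\langle z,A^{-1}z\rangle,\qquad \|\Psi\|_A^2:=\langle\Psi,A^{\otimes n}\Psi\rangle .$$

By the Cauchy–Schwarz inequality,

$$|\langle\Psi,z^n\rangle|^2\le \|\Psi\|_A^2\,e^{nh_A(z)}. \tag{2}$$

A function is *plurisubharmonic* (psh) if it is upper semi-continuous and subharmonic, or identically $-\infty$, on every complex line. We use the equality of the polynomial and psh hulls [17, Theorem 4.3.4].

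**Lemma II.1.** Let $K\subset\mathbb C^d$ be compact, and let $U$ be psh on $\mathbb C^d$. If $U(z)>\sup_KU$, then $|g(z)|>\sup_K|g|$ for some polynomial $g$.

A structure on the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with real parameters allowed, is a finite union of points and intervals. The real exponential field $\mathbb R_{\exp}$ is o-minimal [18].

**Definition II.2.** A function of tuples of $d\times d$ matrices has a *closed form* if its graph is definable in some o-minimal expansion of $\mathbb R_{\exp}$.

This notion is deliberately broad. It allows any finite combination of matrix operations, eigenvalues, real powers, exponentials, logarithms and fixed tensor powers. It also allows unique solutions of equations, limits in a real parameter, and optimizations over finitely many auxiliary matrices of fixed size. In particular, it covers the two-variable formulas recalled above, and the Karcher mean.

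## III. Regularized Rényi divergences

### A. Definitions

We omit indices of weight zero. A weight vector $P$ with at least two entries and sum $1$ is *admissible* if it is *positive*, meaning that all its entries are positive, or *signed*, meaning that only $P(0)$ is.

Let $W=(W_x)_x$ be a tuple of non-zero positive semi-definite operators. Following [1], $Q_P^{\rm meas}(W)$ is the infimum, for positive $P$, or the supremum, for signed $P$, of

$$\sum_i\prod_x(\operatorname{Tr}N_iW_x)^{P(x)}$$

over finite POVMs $(N_i)_i$ with non-zero elements. In our examples, all operators with negative weight are invertible.

For positive $P$, the quantity $Q_P^{\max}(W)$ is the supremum of $Q_P(w)$ over *reverse tests*. These are finite decompositions $W_x=\sum_iw_x(i)\omega_i$, with states $\omega_i$ and numbers $w_x(i)\ge0$.

The regularizations

$$\overline Q_P^{\rm meas}(W):=\lim_nQ_P^{\rm meas}(W^{\otimes n})^{1/n},\qquad \overline Q_P^{\max}(W):=\lim_nQ_P^{\max}(W^{\otimes n})^{1/n}$$

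exist by Fekete's lemma. On states, the divergences $\overline D_P^{\rm meas}$ and $\overline D_P^{\max}$ are their logarithms, multiplied by a non-zero constant depending only on $P$.

Multiplying $W_x$ by $c_x>0$ multiplies these quantities by $\prod_xc_x^{P(x)}$, so we may use unnormalized operators. Two equal arguments with weights of the same sign can be merged by adding their weights. For $Q_P^{\max}$, this follows by replacing the two corresponding functions $w_x$ by their weighted average.

### B. Tight and dominated vectors

Let $\mathcal A$ be a finite set of positive definite operators on $\mathcal H$. Let $\mathcal U(\mathcal A)$ be the set of psh functions $u$ on $\mathcal H$ such that $u\le h_A$ for all $A\in\mathcal A$.

**Definition III.1.** Let $v$ be a unit vector.

(i) It is *tight* for $\mathcal A$ if there are $\Psi_n\in\mathcal H^{\otimes n}$ with $\langle\Psi_n,v^n\rangle=1$ and $\max_{A\in\mathcal A}\|\Psi_n\|_A\le e^{o(n)}$.

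(ii) It is *dominated* by $\mathcal A$ if there are $\delta>0$ and a neighbourhood of $v$ on which $u\le-\delta$ for all $u\in\mathcal U(\mathcal A)$.

For tightness, it suffices to achieve the bound $e^{\varepsilon n}$ at one $n$ for each $\varepsilon>0$. One can then take tensor powers and pad with copies of $v$.

The dominated unit vectors form a relatively open set. It contains every $v$ with $h_A(v)<0$ for some $A\in\mathcal A$. If $v$ is dominated, then

$$|\langle\Psi,v^n\rangle|^2\le e^{-n\delta}\max_{A\in\mathcal A}\|\Psi\|_A^2\qquad\text{for all }n\text{ and }\Psi. \tag{3}$$

Indeed, when the maximum equals $1$, the function $\frac1n\log|\langle\Psi,z^n\rangle|^2$ belongs to $\mathcal U(\mathcal A)$ by (2).

**Lemma III.2.** Suppose that $U\in\mathcal U(\mathcal A)$ satisfies $U(sz)=U(z)+\log|s|^2$. Then every unit vector $v$ with $U(v)=0$ is tight for $\mathcal A$.

**Proof.** Let $K:=\bigcup_{A\in\mathcal A}\{h_A\le0\}$, and fix $s>1$. Since $U(sv)>0\ge\sup_KU$, Lemma II.1 gives a polynomial $g$ with $|g|\le1$ on $K$ and $|g(sv)|>1$.

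Averaging over phases shows that each of the $O(l)$ homogeneous components of $g^l$ is bounded by $1$ on $K$. For large $l$, one of them, say $f$, satisfies $|f(sv)|>1$. Its degree $n$ is positive, and can be made arbitrarily large by taking powers of $f$.

Write $f(z)=\langle\Psi,z^n\rangle$ with $\Psi$ symmetric, and let $d:=\dim\mathcal H$. Then $|\langle\Psi,v^n\rangle|\ge s^{-n}$, while

$$\|\Psi\|_A^2=\binom{n+d-1}{n}\int|f(A^{1/2}z)|^2\,dz\le(n+1)^d,$$

where $dz$ is the uniform probability measure on the unit sphere. Normalize $\Psi$, and let $s\searrow1$. $\square$

**Lemma III.3.** Suppose that $u\le h_I$ for all $u\in\mathcal U(\mathcal A)$. Let $H$ be self-adjoint, and let $y$ be a unit vector with $\langle y,Hy\rangle=0$. Assume that, for some $A\in\mathcal A$ and $\beta>0$,

$$h_A(e^{(\beta+it)H}y)\le0,\qquad t\in\mathbb R.$$

If the closure of $\{e^{itH}y:t\in\mathbb R\}$ contains a dominated vector, then $y$ is dominated.

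**Proof.** By openness, some $e^{it_0H}y$ is dominated. Hence there are $\delta>0$ and $r\in(0,\beta)$ such that

$$u(e^{(-\varepsilon+it)H}z)\le-\delta$$

whenever $u\in\mathcal U(\mathcal A)$ and $\varepsilon,\ |t-t_0|,\ |z-y|\in[0,r]$.

The function $\zeta\mapsto u(e^{\zeta H}z)$ is subharmonic and bounded above on the strip $-\varepsilon\le\operatorname{Re}\zeta\le\beta$. On the right edge it is at most $C|z-y|$, because $u\le h_A$. On the left edge it is at most

$$\log|e^{-\varepsilon H}z|^2\le C\varepsilon^2+C|z-y|,$$

where we used $\langle y,Hy\rangle=0$.

The Poisson kernel of the left edge, seen from $0$, is

$$\frac{\sin(\pi\varepsilon/b)}{2b\,(\cosh(\pi t/b)-\cos(\pi\varepsilon/b))},\qquad b:=\beta+\varepsilon .$$

Thus the segment $|t-t_0|\le r$ has harmonic measure at least $c\varepsilon$, and

$$u(z)\le-c\delta\varepsilon+C\varepsilon^2+C|z-y|.$$

The constants do not depend on $u$, $\varepsilon$ or $z$. Choose first $\varepsilon>0$ and then $|z-y|$ small. $\square$

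### C. Balanced families

**Definition III.4.** Positive definite operators $A_1,\dots,A_m$ are *balanced* at a unit vector $v$, with weights $t_1,\dots,t_m>0$, if $A_1$ and $A_2$ commute and

$$A_1^{t_1}A_2^{t_2}v=v,\qquad\langle v,(\log A_1)v\rangle=0,\qquad A_xv=v\quad(x\ge3).$$

For the rest of Section III, fix such a family, and a positive definite $A_0$ with $A_0v=v$. For $M\ge0$ on $\mathcal H^{\otimes n}$, let $p(M):=\langle v^n,Mv^n\rangle$. When $p(M)>0$, let

$$a_x(M):=\frac1n\log\frac{\operatorname{Tr}MA_x^{\otimes n}}{p(M)}\quad(1\le x\le m),\qquad a(M):=\sum_{x=1}^mt_xa_x(M).$$

**Lemma III.5.** The following hold, with constants independent of $n$.

(i) We have $a(M)\ge0$. For every $\delta>0$ there is $\delta'>0$ such that $\max_xa_x(M)\ge\delta$ implies $a(M)\ge\delta'$.

(ii) If $v$ is dominated by $\{A_1,\dots,A_m\}$, then there is $\delta'>0$ such that $a(M)\ge\delta'$ whenever $p(M)>0$.

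(iii) If $v$ is dominated by $\{A_0,\dots,A_m\}$, then there is $\delta'>0$ with the following property. For any $M_i\ge0$ with $\sum_iM_i=(A_0^{-1})^{\otimes n}$, the sum of $p(M_i)$ over the indices with $a(M_i)<\delta'$ is at most $e^{-n\delta'}$.

**Proof.** (i) For $x\ge3$ we have $|v\rangle\langle v|\le A_x$, so $a_x\ge0$.

Let $G_\gamma:=A_1^\gamma A_2^{1-\gamma}$ and $\gamma_0:=t_1/(t_1+t_2)$. For $\gamma\in[0,1]$,

$$\gamma a_1+(1-\gamma)a_2\ge\frac1n\log\frac{\operatorname{Tr}MG_\gamma^{\otimes n}}{p(M)}\ge-h_{G_\gamma}(v)\ge-C(\gamma-\gamma_0)^2 .$$

The first inequality is Hölder's, and the second follows from (2). The third holds because $h_{G_\gamma}(v)$ and its derivative vanish at $\gamma_0$.

Hence $\Sigma:=\gamma_0a_1+(1-\gamma_0)a_2\ge0$. Taking $\gamma=(1+s)\gamma_0-s$ with small $s>0$ gives $(1+s)\Sigma\ge sa_1-Cs^2$. The same bound holds with $a_2$ in place of $a_1$. This proves (i).

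(ii) The vector $\Psi:=Mv^n$ satisfies $|\Psi\rangle\langle\Psi|\le p(M)M$. Thus (3) gives $\max_xa_x(M)\ge\delta$, and (i) applies.

(iii) If $0\le M\le(A_0^{-1})^{\otimes n}$, then the same $\Psi$ also satisfies $\|\Psi\|_{A_0}^2\le p(M)$. Hence (3) gives

$$p(M)\le e^{-n\delta}\max\{1,\operatorname{Tr}MA_1^{\otimes n},\dots,\operatorname{Tr}MA_m^{\otimes n}\}. \tag{4}$$

Let $M$ be the sum of those $M_i$ with $p(M_i)>0$ and $\max_xa_x(M_i)<\delta/2$. Then $\operatorname{Tr}MA_x^{\otimes n}\le e^{n\delta/2}$, so $p(M)\le e^{-n\delta/2}$. Part (i) applies to the remaining indices. $\square$

Note that (4) uses only domination by $\{A_0,\dots,A_m\}$, and not Definition III.4.

### D. Measured and maximal divergences of balanced families

Let $\tilde A_x:=A_0^{-1/2}A_xA_0^{-1/2}$. With a POVM $(N_i)_i$ on $\mathcal H^{\otimes n}$ we associate

$$M_i:=(A_0^{-1/2})^{\otimes n}N_i(A_0^{-1/2})^{\otimes n},\qquad p_i:=p(M_i)=\langle v^n,N_iv^n\rangle .$$

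**Proposition III.6.** Let $P:=(1+\sum_xt_x,-t_1,\dots,-t_m)$ and $W:=(|v\rangle\langle v|,\tilde A_1,\dots,\tilde A_m)$. Then $\overline Q_P^{\rm meas}(W)=1$ if $v$ is tight for $\{A_0,\dots,A_m\}$, and $\overline Q_P^{\rm meas}(W)<1$ if $v$ is dominated by this set.

**Proof.** A POVM gives the value $\sum_{i:p_i>0}p_ie^{-na(M_i)}$. By Lemma III.5, this is at most $1$, and at most $2e^{-n\delta'}$ in the dominated case.

In the tight case, take a POVM containing the projection onto $(A_0^{1/2})^{\otimes n}\Psi_n$. This outcome contributes

$$\|\Psi_n\|_{A_0}^{-2}\prod_{x=1}^m\|\Psi_n\|_{A_x}^{-2t_x}\ge e^{-o(n)}.\qquad\square$$

For positive weights we add one dimension. For $r\in(0,1)$, let $v_r:=rv\oplus\sqrt{1-r^2}\in\mathcal H\oplus\mathbb C$, and extend operators on $\mathcal H$ by zero. The next construction is modelled on unambiguous state discrimination.

**Lemma III.7.** Let $P$ be positive, let $W_0=|v_r\rangle\langle v_r|$, and let the other $W_x$ be supported on $\mathcal H$. Suppose that $r^n\le1/2$, and that finitely many $\gamma_k\ge0$ and $\psi_k\in\mathcal H^{\otimes n}$ satisfy

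$$\sum_k(\gamma_k^2+|\psi_k|^2)\le\tfrac14,\qquad W_1^{\otimes n}\Big(r^nv^n-\sum_k\gamma_k\psi_k\Big)=0.$$

Then

$$Q_P^{\rm meas}(W^{\otimes n})\le\sum_k\gamma_k^{2P(0)}\prod_{x\ne0}\langle\psi_k,W_x^{\otimes n}\psi_k\rangle^{P(x)}.$$

**Proof.** The vector $w:=v_r^n-r^nv^n$ is orthogonal to $\mathcal H^{\otimes n}$. Choose $\phi_k\in\psi_k+\mathbb Cw$ with $\langle v_r^n,\phi_k\rangle=\gamma_k$. Then $|\phi_k|^2\le3(\gamma_k^2+|\psi_k|^2)$, so

$$R:=I-\sum_k|\phi_k\rangle\langle\phi_k|>0.$$

By assumption, $W_1^{\otimes n}Rv_r^n=0$. Let $R':=|Rv_r^n\rangle\langle Rv_r^n|/\langle v_r^n,Rv_r^n\rangle$, so that $R'\le R$.

The operators $|\phi_k\rangle\langle\phi_k|$, $R'$ and $R-R'$ form a POVM. The last two have probability zero under $W_1^{\otimes n}$ and $W_0^{\otimes n}$, respectively, and so contribute nothing. $\square$

**Proposition III.8.** (i) Let $P=(\theta,\theta',t_1,\dots,t_m)$ be positive, with $\theta\le1/2$. Suppose that one of $A_1,\dots,A_m$ is $I$, and let

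$$W:=(|v_r\rangle\langle v_r|,\ |v\rangle\langle v|,\ A_1,\dots,A_m).$$

Then $\overline Q_P^{\rm meas}(W)=r^{2(1-\theta)}$ if $v$ is tight for $\{A_1,\dots,A_m\}$. It is strictly larger if $v$ is dominated by this set.

(ii) Let $P=(\theta,t_1,\dots,t_m)$ be positive, and let $W:=(|v_r\rangle\langle v_r|,\tilde A_1,\dots,\tilde A_m)$. If $v$ is dominated by $\{A_0,\dots,A_m\}$, then $\overline Q_P^{\rm meas}(W)>1$ for $r$ close enough to $1$.

**Proof.** Given a POVM $(N_i)_i$, define $M_i$ and $p_i$ from its compression to $\mathcal H^{\otimes n}$, with $A_0=I$ in case (i). Let $q_i:=\langle v_r^n,N_iv_r^n\rangle$. In both cases, an outcome with $p_i>0$ contributes $q_i^\theta p_i^{1-\theta}e^{na(M_i)}$. Moreover,

$$r^n=\langle v_r^n,v^n\rangle\le\sum_i\sqrt{p_iq_i}. \tag{5}$$

(i) By Hölder's inequality, the last sum is at most $(\sum_iq_i^\theta p_i^{1-\theta})^{1/(2-2\theta)}$. Lemma III.5 (i) and (ii) now give the lower bounds.

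In the tight case, apply Lemma III.7 with the single pair $\gamma=1/4$, $\psi=4r^n\Psi_n$. Its hypotheses hold for large $n$, and it gives the upper bound $r^{2n(1-\theta)}e^{o(n)}$.

(ii) Let $\delta'$ be as in Lemma III.5 (iii), and let $\sum'$ denote summation over the outcomes with $a(M_i)\ge\delta'$. Then

$$r^n-e^{-n\delta'/2}\le{\sum}'\sqrt{p_iq_i}\le\Big({\sum}'q_i^\theta p_i^{1-\theta}\Big)^{1/2}.$$

Both steps use the Cauchy–Schwarz inequality, the first together with (5), and the second with $\sum_iq_i^{1-\theta}p_i^\theta\le1$. Thus $\overline Q_P^{\rm meas}(W)\ge e^{\delta'}r^2>1$ for $r>e^{-\delta'/2}$. $\square$

**Proposition III.9.** Suppose that $P=(t_1,\dots,t_m)$ has sum $1$. Let

$$Y_\varepsilon:=|v\rangle\langle v|+\varepsilon(I-|v\rangle\langle v|),\qquad W_x^\varepsilon:=Y_\varepsilon^{1/2}A_x^{-1}Y_\varepsilon^{1/2}.$$

Then $\inf_{\varepsilon>0}\overline Q_P^{\max}(W^\varepsilon)$ equals $1$ if $v$ is tight for $\{A_1,\dots,A_m\}$, and is less than $1$ if $v$ is dominated by this set.

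The proof is given in Appendix A.

## IV. Closed forms

We now show that the regularized divergences detect the parity of an integer. Let $\mathcal H=\mathbb C^2\otimes\mathbb C^2$ and $v=|00\rangle$, and let $X$ be the Pauli matrix exchanging $|0\rangle$ and $|1\rangle$. For $t_1,t_2,\eta>0$ and $\lambda\in\mathbb R$, put

$$H:=X\otimes I+\lambda\,I\otimes X,\qquad A_1:=e^{2H/t_1},\qquad A_2:=e^{-2H/t_2},$$

$$A_0:=\operatorname{diag}(1,\tfrac12,\tfrac12,1+\eta). \tag{6}$$

Then $A_1,A_2$ are balanced at $v$ with weights $t_1,t_2$, and $A_0v=v$. Let $E_k$ be the spectral projection, for the eigenvalue $k$, of the sum of the $n$ one-site copies of $H$. There are at most $(n+1)^2$ such eigenvalues.

**Lemma IV.1.** (i) If $\lambda$ is a positive odd integer, then $v$ is dominated by $\{A_0,A_1,A_2\}$ for every $\eta>0$.

(ii) If $\lambda$ is a positive even integer, then there is $\eta>0$ for which $v$ is tight for $\{A_0,A_1,A_2\}$, and $\|E_kv^n\|_{A_0}\le1$ for all $n$ and $k$.

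**Proof.** We have

$$e^{itH}v=(\cos t,\ i\sin t)\otimes(\cos\lambda t,\ i\sin\lambda t).$$

(i) Let $u\in\mathcal U(\{A_0,A_1,A_2\})$. Then $u(e^{\zeta H}z)\le h_I(z)$ on the lines $\operatorname{Re}\zeta=1/t_1$ and $\operatorname{Re}\zeta=-1/t_2$. The maximum principle on the strip gives $u\le h_I$.

The vector $e^{i\pi H/2}v$ is a multiple of $|11\rangle$, where $h_{A_0}<0$, so it is dominated. Apply Lemma III.3 with $A=A_1$ and $\beta=1/t_1$.

(ii) The periodic function $\cot^2t+\cot^2\lambda t$, with values in $[0,\infty]$, is continuous and has no zeros. Let $2\eta$ be its minimum. Then $\langle z,A_0z\rangle\le1$ for every $z=e^{itH}v$. Since

$$E_kv^n=\frac1{2\pi}\int_0^{2\pi}e^{-ikt}(e^{itH}v)^{\otimes n}\,dt,$$

we get $\|E_kv^n\|_{A_0}\le1$.

For even $n$, we have $|E_0v^n|^2\ge\big(2^{-n}\binom n{n/2}\big)^2\ge(n+1)^{-2}$. Both $A_1^{\otimes n}$ and $A_2^{\otimes n}$ fix $E_0v^n$. Hence the vectors $E_0v^n/|E_0v^n|^2$ show that $v$ is tight. $\square$

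**Theorem IV.2.** Let $P$ be admissible, with at least three non-zero entries.

(i) $\overline Q_P^{\rm meas}$ has no closed form on tuples of possibly singular states on $\mathbb C^5$.

(ii) If $P$ is positive, then $\overline Q_P^{\max}$ has no closed form on tuples of invertible states on $\mathbb C^4$.

Consequently, each of these quantities has a closed form in every dimension if and only if only two weights are non-zero.

**Proof.** By merging arguments, we may assume that $P$ has three entries. The operators in (6) depend on $(\lambda,\eta)$ definably in $\mathbb R_{\exp}$. We consider the following three conditions on $\lambda$.

- For the measured quantity and signed $P=(1+t_1+t_2,-t_1,-t_2)$: for some $\eta>0$,
$$\overline Q_P^{\rm meas}(|v\rangle\langle v|,\tilde A_1,\tilde A_2)=1.$$
- For the measured quantity and positive $P=(\theta,t_1,t_2)$: for some $\eta>0$ and all $r\in(0,1)$,
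$$\overline Q_P^{\rm meas}(|v_r\rangle\langle v_r|,\tilde A_1,\tilde A_2)\le1.$$
- For the maximal quantity and positive $P=(t_1,t_2,t_3)$, with $A_3:=A_0$: for some $\eta>0$,
$$\inf_{\varepsilon>0}\overline Q_P^{\max}(W^\varepsilon)=1.$$

Each condition fails at every positive odd integer, by Lemma IV.1 (i) and Propositions III.6, III.8 (ii) and III.9. The first and the third hold at every positive even integer, by Lemma IV.1 (ii) and Propositions III.6 and III.9.

For the second condition and even $\lambda$, take $\eta$ from Lemma IV.1 (ii), and put

$$\gamma_k:=r^{n/2},\qquad\psi_k:=r^{n/2}(A_0^{1/2})^{\otimes n}E_kv^n.$$

Then $|\psi_k|\le r^{n/2}$ and $\sum_k\gamma_k\psi_k=r^nv^n$. For large $n$, Lemma III.7 bounds the $n$-copy quantity by

$$r^n\sum_k|E_kv^n|^{2(1-\theta)}\le(n+1)^2r^n.$$

Thus the second condition also holds at every positive even integer.

A closed form would therefore define a subset of $\mathbb R$ that contains all positive even integers and no positive odd ones. This contradicts o-minimality. For two weights, the formulas of [4–6] are closed forms. $\square$

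**Corollary IV.3.** Let $P$ be positive, with at least three entries. There is no $n$ such that $\overline Q_P^{\max}(W)=Q_P^{\max}(W^{\otimes n})^{1/n}$ for all invertible two-qubit tuples $W$. In particular, $Q_P^{\max}$ is not the trace of the Karcher mean, or of any other tensor multiplicative matrix mean.

**Proof.** By Carathéodory's theorem for cones, reverse tests with $mD^2+1$ terms suffice for $m$ operators in dimension $D$. Hence $Q_P^{\max}(W^{\otimes n})$ has a closed form for each fixed $n$, and Theorem IV.2 gives the first assertion. If $Q_P^{\max}$ were the trace of a tensor multiplicative mean, the equality would hold with $n=1$. $\square$

## V. Undecidability

### A. Plurisubharmonic functions vanishing on invariant sets

Let $\mathbb S$ be the unit sphere of $\mathbb R^d\subset\mathbb C^d$. A *flow* is a pair $(S,J)$, where $S\subseteq\mathbb R^d$ is a subspace, and $J$ is a real antisymmetric matrix with range in $S$. We write $\Pi_S$ for the projection onto $S$, and $S^{\mathbb C}$ for its complexification. For $\beta\in\mathbb R$, let

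$$B(S,J,\beta):=e^{2i\beta J}\Pi_S+\tfrac12(I-\Pi_S).$$

This operator is positive definite, since $iJ$ is self-adjoint.

By Lemma III.3, if $I$ and $B(S,J,\beta)$ belong to $\mathcal A$, with $\beta>0$, then domination propagates along the orbits of $e^{tJ}$ in $S\cap\mathbb S$. We now prove a converse for sets that admit local approximate invariants.

**Definition V.1.** Fix finitely many flows and a real orthogonal projection $\Lambda$. A compact set $\Gamma\subset\mathbb S$ is *regular* if there are finitely many *charts* $(\Omega_a,F_a,N_a)$ as follows. The $\Omega_a\subseteq\mathbb R^d$ are open and cover $\Gamma$. The $F_a:\mathbb C^d\to\mathbb C^{n_a}$ are polynomial maps with real coefficients. The $N_a\subset\mathbb R^{n_a}$ are non-empty and compact. With $g_a(z):=\operatorname{dist}(F_a(z),N_a)$, we require:

(R0) $|\Lambda z|\le g_a(z)$, and the zero set of $g_a$ in $\mathbb S\cap\Omega_a$ is $\Gamma\cap\Omega_a$.

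(R1) $g_b\le Cg_a$ in a complex neighbourhood of each point of $\Gamma\cap\Omega_a\cap\Omega_b$.

(R2) For every flow, $|DF_a(z)Jz|\le Cg_a(z)$ for $z\in S^{\mathbb C}$ near each point of $\Gamma\cap\Omega_a$.

**Proposition V.2.** Let $\Gamma$ be regular. There are $\beta_0,\eta_0>0$ and a psh function $U$ on $\mathbb C^d$ with the following properties.

(i) $U(sz)=U(z)+\log|s|^2$, $\ U\le h_I$, and $U=0$ on $\Gamma$.

(ii) For each of the flows and $|\beta|\le\beta_0$, the operator $B=B(S,J,\beta)$ satisfies $U\le h_B$. If $B\Lambda=\Lambda$, then also $U\le h_{B+\eta\Lambda}$ for $0\le\eta\le\eta_0$.

**Proof.** Add the flow $(\mathbb R^d,0)$, for which $B=I$. Add also the chart $(\mathbb R^d\setminus\Gamma,0,\{2\})$. By (R0), conditions (R1) and (R2) then hold with $\mathbb S$ in place of $\Gamma$, and $|\Lambda z|\le g_a(z)$ holds near $\mathbb S$.

Choose non-negative $\chi_a\in C_c^\infty(\Omega_a)$ with $\sum_a\chi_a^2=1$ near $\mathbb S$, and regard them as functions of $\operatorname{Re}z$. Call $a$ *active* at $z$ if $\operatorname{Re}z\in\operatorname{supp}\chi_a$. Let $K_a:=\mathbb S\cap\operatorname{supp}\chi_a$.

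By compactness, there is $r_1>0$ such that, with one constant, (R2) holds within distance $3r_1$ of $K_a$, and (R1) holds within distance $3r_1$ of both $K_a$ and $K_b$. We work in a tube

$$\mathcal T:=\{z:\operatorname{dist}(z,\mathbb S)<r_0\}.$$

We take it so thin that $\sum_a\chi_a^2=1$ and $|\Lambda z|\le g_a(z)$ on it, and that $\operatorname{dist}(z,K_a)<r_1$ whenever $a$ is active at $z\in\mathcal T$.

*Step 1: a psh function on the tube.* Let $\psi(z):=\kappa|\operatorname{Im}z|^2$, and define

$$u:=\sum_a\chi_a^2\big[\,3|\operatorname{Im}F_a|^2-(1-\psi)g_a^2\,\big]. \tag{7}$$

This function is continuous and vanishes on $\Gamma$. We choose $\kappa$ below, and then decrease $r_0$ so that $\psi\le1/2$ and $|\nabla\psi|\le1$ on $\mathcal T$. The constants in this step do not depend on $\kappa$. The use of a strongly psh weight to absorb error terms is in the spirit of [19].

Fix $z\in\mathcal T$. Let $c_a\in N_a$ be closest to $F_a(z)$, and put $G_a:=F_a-c_a$. Replacing $g_a$ by $|G_a|$ in (7) gives a smooth function $\tilde u\le u$, with equality at $z$.

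Restrict all functions to a complex line $z+\zeta X$, with $|X|=1$. Let $\Delta$ be the Laplacian in $\zeta$, and let $G_a'$ be the derivative in $\zeta$. Then

$$\Delta|\operatorname{Im}G_a|^2=2|G_a'|^2,\qquad\Delta|G_a|^2=4|G_a'|^2,\qquad\Delta\psi=2\kappa.$$

The gradients of the first two functions are at most $C|G_a||G_a'|$. The product rule gives, at $z$,

$$\begin{aligned}
\Delta\tilde u&\ge\sum_{a\text{ active}}\big[2\chi_a^2|G_a'|^2+2\kappa\chi_a^2g_a^2-C\chi_a|G_a'|g_a-Cg_a^2\big]\\
&\ge2\kappa\sum_a\chi_a^2g_a^2-C\sum_{a\text{ active}}g_a^2 .
\end{aligned}$$

By (R1), the last expression is non-negative once $\kappa$ is large enough.

It follows that $u$ is psh. Indeed, suppose that $u+\varepsilon|\zeta|^2-h$ had a local maximum on a complex line, with $h$ harmonic and $\varepsilon>0$. The corresponding function $\tilde u+\varepsilon|\zeta|^2-h$ would have a local maximum at the same point, where its Laplacian is positive. This is impossible.

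*Step 2: an upper bound.* Fix a flow, and let $\tau(z)$ be the distance from $z$ to $e^{i\beta J}(S\cap\mathbb S)$. We claim that, for small $\beta_0$ and all $|\beta|\le\beta_0$,

$$u(z)\le C\tau(z)^2-\tfrac14|\Lambda z|^2,\qquad z\in\mathcal T. \tag{8}$$

Since $u$ is bounded, we may assume that $\tau(z)\le r_1$. Let $z'=e^{i\beta J}y$ be a closest point, and let $a$ be active at $z$.

Consider the curve $\gamma(s):=e^{isJ}y$, for $s$ between $0$ and $\beta$. It lies in $S^{\mathbb C}$, and for small $\beta_0$ it stays within $3r_1$ of $K_a$. Let $L:=\max_s|F_a(\gamma(s))-F_a(z')|$. Integrating (R2) gives

$$L\le C|\beta|\,(g_a(z')+L).$$

Hence $L\le g_a(z')/10$ for small $\beta_0$. Since $F_a(y)$ is real, we have $|\operatorname{Im}F_a(z')|\le L$. By Lipschitz continuity,

$$|\operatorname{Im}F_a(z)|\le g_a(z)/10+C\tau(z).$$

Inserting this into (7) gives $u\le C\tau^2-\frac14\sum_a\chi_a^2g_a^2$, and (8) follows.

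*Step 3: a global function.* Write $z\cdot z:=\sum_jz_j^2$, and let $\mathcal Q:=\{z:z\cdot z=1\}$. On $\mathcal Q$ we have $|z|^2=1+2|\operatorname{Im}z|^2$. We may therefore choose $b>0$ such that the compact set

$$\mathcal Q_b:=\{z\in\mathcal Q:h_I(z)\le3b\}$$

lies in $\mathcal T$. Decrease $\beta_0$, and choose $\eta_0$, so that all the operators $B$ satisfy $B+\eta_0I\le e^bI$.

Let $z\in\mathcal Q_b$, and put $\tilde z:=e^{-i\beta J}z\in\mathcal Q$. Then

$$\langle z,B^{-1}z\rangle=1+2|\operatorname{Im}\tilde z|^2+|(I-\Pi_S)\tilde z|^2\ge1+c\,\tau(z)^2.$$

Thus $h_B\ge c\tau^2$ on $\mathcal Q_b$. If $B\Lambda=\Lambda$, then $(B+\eta\Lambda)^{-1}\ge B^{-1}-\eta\Lambda$. For small $\eta$, this gives

$$h_{B+\eta\Lambda}(z)\ge c\,\tau(z)^2-2\eta|\Lambda z|^2,\qquad z\in\mathcal Q_b.$$

By (8), we can choose $\mu>0$ small, and then decrease $\eta_0$, so that $\mu u$ lies below all these functions on $\mathcal Q_b$. We also require $\mu u\le b$.

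Define $\phi:=\max\{\mu u,\,h_I-b\}$ on $\mathcal Q_b$, and $\phi:=h_I-b$ on the rest of $\mathcal Q$. The two definitions agree where $2b\le h_I\le3b$. Hence $\phi$ is psh on $\mathcal Q$. It lies below $h_I$ and below all the functions in (ii), and it vanishes on $\Gamma$.

For $z\cdot z\ne0$, put

$$U(z):=\log|z\cdot z|+\max_\pm\phi\big(\pm z/\sqrt{z\cdot z}\big).$$

This function is psh, and equals $h_I-b$ when $|z\cdot z|\le e^{-2b}|z|^2$. Extending it by $h_I-b$ to $\{z\cdot z=0\}$ gives the required function. $\square$

### B. Counter machines as pairs of flows

**The machine.** A deterministic two-counter machine is a finite directed graph, with an initial vertex $q_0$ and a different halting vertex $q_*$. Each edge assigns to each counter one of four operations: idle, increment, decrement or zero test. A decrement applies only to non-zero values, and a zero test only to zero. At every configuration whose vertex is not $q_*$, exactly one outgoing edge applies. No edge leaves $q_*$.

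We fix a machine for which halting from the counter values $(k,0)$, $k\in\mathbb N$, is undecidable [20, Chapter 14]. By inserting idle edges, we may assume that there are no loops, and that the only edge at $q_0$ is an outgoing idle edge $e_0$. We also allow the counter value $\infty$, which is non-zero and is unchanged by increments and decrements.

**Affine encoding.** As in simulations by piecewise affine maps [21], we represent counters by real numbers. Let $\xi(n):=(1+2^{-n})/4$, with $\xi(\infty):=1/4$. The *code* of a pair of counter values is

$$\xi(n_1,n_2):=\tfrac12\big(\xi(n_1),\,1-\xi(n_1),\,\xi(n_2),\,1-\xi(n_2)\big).$$

The codes form a compact subset of $\mathbb R^4$. We assign two intervals to each operation.

| Operation | Source interval | Target interval |
|---|---|---|
| idle | $[0,5/8]$ | $[0,5/8]$ |
| increment | $[0,5/8]$ | $[1/8,7/16]$ |
| decrement | $[1/8,7/16]$ | $[0,5/8]$ |
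| zero test | $[7/16,5/8]$ | $[7/16,5/8]$ |

The source interval contains $\xi(n)$ exactly when the operation applies to $n$. The increasing affine bijection between the intervals performs the operation. It maps the values $\xi(n)$ in the source onto those in the target. No endpoint is of the form $\xi(n)$.

Represent an interval $[a,b]$ by the invertible column-stochastic matrix $\begin{pmatrix}a&b\\1-a&1-b\end{pmatrix}$. For an edge $e$ from $q$ to $q'$, let $T_{q,e}$ be the direct sum of the matrices of its two source intervals. Define $T_{q',e}$ in the same way from its target intervals.

For $x\in\mathbb R^4_{\ge0}$, the vector $T_{q,e}x$ is a code if and only if $T_{q',e}x$ is. In that case $x$ has positive entries, and the two codes describe a step along $e$. Every step arises in this way.

Let $\mathcal N_q$ be the set of codes from which the machine, started at $q$, never halts. In particular, $\mathcal N_{q_*}=\emptyset$. The edges used in the first $l$ steps depend only on $\min\{n_j,l+1\}$, $j=1,2$. Hence halting is an open condition, and $\mathcal N_q$ is compact. By determinism,

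$$T_{q,e}x\in\mathcal N_q\iff T_{q',e}x\in\mathcal N_{q'},\qquad x\in\mathbb R^4_{\ge0}. \tag{9}$$

**Vertex and edge spaces.** Assign distinct product basis vectors $f_e\in(\mathbb R^2)^{\otimes l}$ to the edges, for a sufficiently large $l$. For each vertex, let $V_q$ be a copy of $\mathbb R^4\otimes\mathbb R^2\otimes(\mathbb R^2)^{\otimes l}$. Put $V:=\bigoplus_qV_q$, and let $R_{q,i}$ be the projection $|i\rangle\langle i|\otimes I\otimes I$ in $V_q$.

Index $\mathbb R^4$ by pairs $(j,\mu)\in\{1,2\}^2$, where $j$ labels the counter. For an edge $e$ incident to $q$, define

$$\iota_{q,e}\,y:=\sum_{j,\mu,\nu}\sqrt{(T_{q,e})_{j\mu,j\nu}}\;y_{j\nu}\,|j\mu\rangle\otimes|\nu\rangle\otimes f_e\in V_q,\qquad y\in\mathbb R^4.$$

These maps are isometries with mutually orthogonal ranges. The matrix $\iota_{q,e}^{T}R_{q,i}\iota_{q,e}$ is diagonal, and its diagonal is the $i$-th row of $T_{q,e}$.

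For an edge $e$ from $q$ to $q'$, let

$$V_e:=\operatorname{ran}\iota_{q,e}\oplus\operatorname{ran}\iota_{q',e}\cong\mathbb R^2\otimes\mathbb R^4.$$

The spaces $V_e$ are mutually orthogonal.

**The flows.** Let $\mathsf R$ be the rotation of $\mathbb R^2$ by $\pi/2$. For $q\ne q_0,q_*$, consider the following $4+l$ commuting generators on $V_q$: the four operators $|i\rangle\langle i|\otimes\mathsf R\otimes I$, and $\mathsf R$ acting on each of the last $l$ factors.

On each such $V_q$, let $L_1$ be their linear combination with coefficients $\log2,\log3,\log5,\dots$, the logarithms of distinct primes. Let $L_1:=0$ on $V_{q_0}\oplus V_{q_*}$. By Kronecker's theorem, the closure of $\{e^{tL_1}\}$ on $V_q$, for $q\ne q_0,q_*$, is the whole torus of these generators.

Let $L_2:=(\log2)\,\mathsf R\otimes I$ on each $V_e$, and $L_2:=0$ on the orthogonal complement of their sum.

Our space $\mathbb R^d$ is the space $\operatorname{Sym}(V)$ of real symmetric matrices on $V$, with the Hilbert–Schmidt inner product. Put

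$$S_1:=\bigoplus_q\operatorname{Sym}(V_q),\qquad S_2:=\bigoplus_e\operatorname{Sym}(V_e),\qquad J_jZ:=[L_j,\Pi_{S_j}Z].$$

Let $\Lambda$ be the projection onto $\operatorname{Sym}(V_{q_*})$. We pass to matrices because $yy^T$ belongs to $S_j$ only if $y$ lies in a single block. This excludes superpositions of different instructions.

**The non-halting set.** Write $\operatorname{dg}$ for the vector of diagonal entries. Define the linear maps

$$x_e(Z):=\operatorname{dg}\big(\iota_{q,e}^TZ\iota_{q,e}+\iota_{q',e}^TZ\iota_{q',e}\big),$$

$$\pi_q(Z):=(\operatorname{Tr}R_{q,i}Z)_i+\sum_{e\ni q}T_{q,e}\operatorname{dg}(\iota_{q',e}^TZ\iota_{q',e}).$$

In both formulas, $q$ and $q'$ are the two endpoints of $e$.

On $\operatorname{Sym}(V_q)$, the sum over $e$ vanishes, and $\pi_q$ is invariant under the first flow. On $\operatorname{Sym}(V_e)$, with $e\ni q$, we have

$$\pi_q=T_{q,e}\,x_e, \tag{10}$$

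which is invariant under the second flow.

Let $\mathcal X$ be the compact set of matrices $yy^T$, where $y$ is a unit vector in one of the spaces $V_q$ or $V_e$. It is covered by the open sets

$$\Omega_q:=\Big\{Z:\sum_i\operatorname{Tr}R_{q,i}Z>0\Big\}.$$

Let $\Gamma$ consist of those $Z\in\mathcal X$ for which $\pi_q(Z)\in\mathcal N_q$ for some $q$ with $Z\in\Omega_q$. By (9) and (10), this then holds for every such $q$. Hence $\Gamma$ is compact. It does not meet $\Omega_{q_*}$, so $\Lambda$ vanishes on it.

**Lemma V.3.** The set $\Gamma$ is regular for the flows $(S_1,J_1)$, $(S_2,J_2)$ and the projection $\Lambda$.

**Proof.** Let

$$f(Z):=\big(Z^2-Z,\ \ (I-\Pi_{S_1})Z\otimes(I-\Pi_{S_2})Z,\ \ \Lambda Z\big).$$

For each $q$ with $\mathcal N_q\ne\emptyset$, use the chart with domain $\Omega_q$, map $F_q:=(f,\pi_q)$, and set $N_q:=\{0\}\times\mathcal N_q$.

(R0). On $\mathbb S$, the first two components of $f$ vanish exactly on $\mathcal X$. The assertion follows from the definition of $\Gamma$.

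For the other two conditions we need a local estimate. Let $Z_0=yy^T\in\Gamma\cap S_j$, and let $V'$ be the block of $S_j$ that contains $y$. Write $Z'$ for the compression of a matrix $Z$ to $V'$. If $Z\in S_j^{\mathbb C}$ is close to $Z_0$, then $Z'':=Z-Z'$ is small and is supported on the other blocks. Therefore

$$|Z-Z'|\le2|Z''^2-Z''|\le2|Z^2-Z|. \tag{11}$$

(R1). Let $Z_0=yy^T\in\Gamma\cap\Omega_q\cap\Omega_{q'}$, with $q\ne q'$. Then $y\in V_e$ for an edge $e$ joining $q$ and $q'$, and $Z_0\notin S_1$. Near $Z_0$, the second component of $f$ gives

$$|(I-\Pi_{S_2})Z|\le C|f(Z)|.$$

Applying (11) to $\Pi_{S_2}Z$ then gives $|Z-Z'|\le C|f(Z)|$. By (10), $g_q(Z)$ is comparable to

$$|f(Z)|+\operatorname{dist}\big(x_e(Z),T_{q,e}^{-1}\mathcal N_q\big),$$

and the same holds with $q'$ in place of $q$.

By (9), the sets $T_{q,e}^{-1}\mathcal N_q$ and $T_{q',e}^{-1}\mathcal N_{q'}$ agree in the open positive orthant. The point $x_e(Z_0)$ belongs to both sets and to this orthant. Hence the two distances agree near $Z_0$.

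(R2). Let $Z_0\in\Gamma\cap\Omega_q$. If $Z_0\notin S_j$, there is nothing to prove. Otherwise, $V'$ is $V_q$ or a space $V_e$ with $e\ni q$. By (9), it is orthogonal to $V_{q_*}$.

On $\operatorname{Sym}(V')^{\mathbb C}$, the last two components of $f$ vanish, and $\pi_q$ is invariant. Thus the only possibly non-zero component of $DF_q(Z')J_jZ'$ is $[L_j,Z'^2-Z']$. For $Z\in S_j^{\mathbb C}$ near $Z_0$, we obtain

$$|DF_q(Z)J_jZ|\le C|Z'^2-Z'|+C|Z-Z'|\le C|Z^2-Z|\le Cg_q(Z),$$

where the second inequality uses (11). $\square$

### C. Undecidability of the divergences and of the Stein exponent

For states $\varrho,\sigma_1,\sigma_2$, the Stein exponent is

$$\operatorname{St}(\varrho\|\sigma_1,\sigma_2):=\sup\ \liminf_n-\frac1n\log\max_{x=1,2}\operatorname{Tr}T_n\sigma_x^{\otimes n}.$$

The supremum is over sequences of tests $0\le T_n\le I$ with $\operatorname{Tr}T_n\varrho^{\otimes n}\to1$. By the quantum Stein lemma [3, 22], the exponent is at most $\min_xD(\varrho\|\sigma_x)$, where $D$ is the Umegaki relative entropy.

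**Theorem V.4.** The following problems are undecidable for states with algebraic entries. In each case, the dimension and all the mixed states can be fixed, so that only pure states vary.

(i) For any fixed rational signed $P$ with at least four non-zero entries, and a suitable fixed algebraic number $c$, decide whether $\overline Q_P^{\rm meas}(W)=c$.

(ii) The same problem, for any fixed rational positive $P$ with at least six non-zero entries.

(iii) For a pure state $\varrho$ and invertible states $\sigma_1,\sigma_2$, decide whether

$$\operatorname{St}(\varrho\|\sigma_1,\sigma_2)=\min_xD(\varrho\|\sigma_x).$$

**Proof.** Fix rational numbers $t_1,t_2>0$. Take $\beta_0$, $\eta_0$ and $U$ from Proposition V.2 and Lemma V.3. Choose positive rational numbers $\eta\le\eta_0$ and $\beta\le\beta_0\min\{1,t_1,t_2\}$. Put

$$A_1:=B(S_2,J_2,\beta/t_1),\qquad A_2:=B(S_2,J_2,-\beta/t_2),\qquad A_3:=B(S_1,J_1,\beta)+\eta\Lambda.$$

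These operators have algebraic entries. Indeed, the exponentials in them have algebraic spectral projections, and their eigenvalues are products of rational powers of primes. They depend on the machine but not on its input.

For $k\in\mathbb N$, let

$$y_k:=\iota_{q_0,e_0}\sqrt{T_{q_0,e_0}^{-1}\,\xi(k,0)},\qquad v_k:=y_ky_k^T,$$

where the square root is taken entrywise. These are real unit vectors with algebraic entries, computable from $k$.

We have $v_k\in S_1\cap S_2$ and $J_1v_k=\Lambda v_k=0$. Moreover, $\langle v_k,J_2v_k\rangle=0$ by antisymmetry. Hence $A_1,A_2,A_3$ are balanced at $v_k$, with weights $t_1,t_2$ and any $t_3>0$. Further copies of $A_3$ or $I$ can be added with arbitrary positive weights.

*If the machine does not halt on $(k,0)$, then $v_k$ is tight for $\{I,A_1,A_2,A_3\}$.* In this case $v_k\in\Gamma$, so Proposition V.2 and Lemma III.2 apply.

*If the machine halts on $(k,0)$, then $v_k$ is dominated by $\{I,A_1,A_3\}$.* A step along an edge $e$ from $q$ to $q'$ corresponds to a positive vector $x$, as in Section V B. The group $e^{tL_2}$ carries $\iota_{q,e}\sqrt x$ to $\iota_{q',e}\sqrt x$.

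If $q'\ne q_*$, let $e'$ and $x'$ describe the next step. Both $\iota_{q',e}\sqrt x$ and $\iota_{q',e'}\sqrt{x'}$ have the form

$$\sum_i|i\rangle\otimes w_i\otimes f,$$

where $f$ is a product basis vector, and $(|w_i|^2)_i=T_{q',e}x=T_{q',e'}x'$. An element of the closure of $\{e^{tL_1}\}$ therefore carries one to the other.

Passing to the matrices $yy^T$, we get a finite chain from $v_k$ to a unit vector in the range of $\Lambda$. Each link lies in an orbit closure of one of the flows, inside the corresponding $S_j$. The last vector is dominated, since $h_{A_3}=-\log(1+\eta)$ there. Apply Lemma III.3 backwards along the chain, with $(H,A)=(iJ_2,A_1)$ or $(iJ_1,A_3)$. This shows that $v_k$ is dominated.

It remains to express this dichotomy through the three problems.

(i) Write $P=(1+\sum_xt_x,-t_1,\dots,-t_m)$, with $m\ge3$. Take $A_0:=I$, and $A_x:=A_3$ for $x>3$. By Proposition III.6,

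$$\overline Q_P^{\rm meas}(|v_k\rangle\langle v_k|,A_1,\dots,A_m)=1$$

exactly when the machine does not halt. Normalizing the operators multiplies this value by a fixed algebraic number.

(ii) Order the weights as $P=(\theta,\theta',t_1,\dots,t_m)$, with $\theta\le1/2$ and $m\ge4$. Take $A_x:=I$ for $x\ge4$, and $r:=1/2$. By Proposition III.8 (i), the value is $4^{\theta-1}$ exactly when the machine does not halt. Normalize as before.

(iii) Choose an integer $b>\max\{\operatorname{Tr}A_1,\operatorname{Tr}A_3\}$. On $\mathbb C^d\oplus\mathbb C$, let $\varrho:=|v_k\rangle\langle v_k|$, and

$$\sigma_1:=\frac{A_1\oplus(b-\operatorname{Tr}A_1)}b,\qquad\sigma_2:=\frac{A_3\oplus(b-\operatorname{Tr}A_3)}b.$$

Then $D(\varrho\|\sigma_1)=D(\varrho\|\sigma_2)=\log b$.

If the machine halts, apply (4) for the set $\{I,A_1,A_3\}$ to the compression of $T_n$ to $(\mathbb C^d)^{\otimes n}$. This gives

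$$\operatorname{Tr}T_n\varrho^{\otimes n}\le e^{-n\delta}\max\Big\{1,\ b^n\max_x\operatorname{Tr}T_n\sigma_x^{\otimes n}\Big\}.$$

Hence the Stein exponent is at most $\log b-\delta$.

If the machine does not halt, Lemma B.1 provides vectors $\Psi_n$ that witness tightness and satisfy $|\Psi_n-v_k^n|\to0$. The projections onto these vectors are tests that achieve the exponent $\log b$. $\square$

## VI. Conclusion and outlook

Closed forms for the regularized measured Rényi divergence exist only for two states. The same is true of the regularized maximal divergence with positive weights. A multi-variate sandwiched Rényi divergence therefore cannot both have a finite formula and equal the regularized measured divergence on all states. Already for two alternatives, no algorithm decides whether the pairwise bound on the Stein exponent is attained.

These results concern finite formulas and exact values. They do not exclude numerical approximation, or formulas with an infinite-dimensional optimization, such as those suggested by [10].

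Several questions remain open. For fixed weights, our undecidability proof needs four states in the signed case and six in the positive case, while three suffice to exclude closed forms. We have not proved undecidability for the regularized maximal divergence, nor treated it for signed weights. Finally, our undecidable instances contain a pure state, and it would be interesting to know whether this can be avoided.

## Appendix A: Proof of Proposition III.9

For positive definite $W_1,\dots,W_m$, let

$$\Theta_n(W):=\sup\Big\{\operatorname{Tr}\Big(\sum_xs_x(W_x^{-1})^{\otimes n}\Big)^{-1}:\ s_x>0,\ \prod_xs_x^{P(x)}=1\Big\}.$$

We first show that, with $C$ depending on $W$ and $P$,

$$\Theta_n(W)\le Q_P^{\max}(W^{\otimes n})\le Cn^m\,\Theta_n(W). \tag{12}$$

The operator $R$ under the trace satisfies $s_xR\le W_x^{\otimes n}$. Hence there is a reverse test that contains $R/\operatorname{Tr}R$ with coefficients $s_x\operatorname{Tr}R$. This gives the lower bound.

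Conversely, take a reverse test for $W^{\otimes n}$, and let $g(i):=\prod_xw_x(i)^{P(x)}$. For $g(i)>0$, define the integer vector $k(i)$ by

$$k_x(i):=\lceil\log(w_x(i)/g(i))\rceil .$$

Then $\sum_xP(x)k_x(i)\ge0$. The operator $X_k:=\sum_{i:k(i)=k}g(i)\omega_i$ satisfies $e^{k_x-1}X_k\le W_x^{\otimes n}$ for every $x$. Therefore

$$X_k\le em\Big(\sum_xe^{k_x}(W_x^{-1})^{\otimes n}\Big)^{-1},\qquad\text{and so}\qquad\operatorname{Tr}X_k\le em\,\Theta_n(W).$$

The indices with $\max_xk_x(i)>Ln$ contribute at most $e^{1-Ln}\sum_x(\operatorname{Tr}W_x)^n$ to $\sum_ig(i)$. Since $\Theta_n(W)\ge c^n$, this is at most $\Theta_n(W)$ for a large constant $L$. The other indices satisfy $|k_x(i)|\le Ln/P(x)$, so they give at most $Cn^m$ vectors $k$. This proves (12).

Now let $R_s:=(\sum_xs_xA_x^{\otimes n})^{-1}$, so that $\Theta_n(W^\varepsilon)=\sup_s\operatorname{Tr}Y_\varepsilon^{\otimes n}R_s$. Let $\kappa$ be the largest condition number of the $A_x$. If $V$ is a product of unitaries on $l$ of the $n$ sites, then $V^*R_sV\le\kappa^lR_s$. Expanding the trace in a product basis built from an orthonormal basis containing $v$ gives

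$$\langle v^n,R_sv^n\rangle\le\operatorname{Tr}Y_\varepsilon^{\otimes n}R_s\le(1+\varepsilon\kappa\dim\mathcal H)^n\langle v^n,R_sv^n\rangle . \tag{13}$$

Finally, with $\Psi$ ranging over the vectors satisfying $\langle\Psi,v^n\rangle=1$,

$$\Big(\sup_s\langle v^n,R_sv^n\rangle\Big)^{-1}=\inf_s\min_\Psi\sum_xs_x\|\Psi\|_{A_x}^2=\Big(\prod_xP(x)^{-P(x)}\Big)\inf_\Psi e^{na(|\Psi\rangle\langle\Psi|)}.$$

The second equality is the weighted arithmetic–geometric mean inequality. By Lemma III.5, the last infimum is at least $1$. It is $e^{o(n)}$ in the tight case, and at least $e^{n\delta'}$ in the dominated case. The assertion follows from (12) and (13). $\square$

## Appendix B: Tests with acceptance probability tending to one

**Lemma B.1.** If $I\in\mathcal A$ and $v$ is tight for $\mathcal A$, then the vectors in Definition III.1 (i) can be chosen so that $|\Psi_n-v^n|\to0$.

**Proof.** We use a low-degree polynomial that approximates the indicator of zero with exponentially small error. Such polynomials are familiar from query complexity [23].

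Fix a small $\tau>0$, and put $l:=\lceil\tau n\rceil$ and $s:=\lceil\tau^{1/4}n\rceil$. With $\mathsf T_s$ the Chebyshev polynomial of degree $s$, let

$$g(x):=\prod_{j=1}^l\Big(1-\frac xj\Big)\cdot\frac{\mathsf T_s\big(\frac{n+l-2x}{n-l}\big)}{\mathsf T_s\big(\frac{n+l}{n-l}\big)}.$$

Then $g(0)=1$, and $g$ vanishes at $1,\dots,l$. For integers $l<x\le n$,

$$|g(x)|\le2\binom nle^{-2s\sqrt{l/n}}\le e^{-\tau n},$$

provided that $\tau$ is small and $n$ is large.

Let $N$ be the sum of the $n$ one-site copies of $I-|v\rangle\langle v|$. Its kernel is spanned by $v^n$. Given vectors $\Psi_n$ that witness tightness, put $\Psi_n':=g(N)\Psi_n$. Then $\langle\Psi_n',v^n\rangle=1$, and

$$|\Psi_n'-v^n|\le e^{-\tau n}|\Psi_n|\to0.$$

Newton's formula gives $g(x)=\sum_{j\le l+s}c_j\binom xj$. Here $|c_j|\le2^j$, because $|g|\le1$ on $\{0,\dots,n\}$. The operator $\binom Nj$ is a sum of $\binom nj$ products of $j$ one-site projections. Each product increases $\|\cdot\|_A$ by a factor of at most $\kappa^j$, where $\kappa$ is the largest condition number in $\mathcal A$. Hence, for large $n$,

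$$\|\Psi_n'\|_A\le\sum_{j\le l+s}\binom nj(2\kappa)^j\,\|\Psi_n\|_A\le e^{n\varepsilon(\tau)}\|\Psi_n\|_A,$$

where $\varepsilon(\tau)\to0$ as $\tau\to0$. Letting $\tau$ tend to zero slowly with $n$ completes the proof. $\square$
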